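# How Coarse Can the Grid Be in Skeletonized Interpolation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skeletonized Interpolation compresses a kernel by selecting pivots, at a tolerance $\epsilon$, from a Chebyshev grid. Its convergence theory requires polynomial interpolation on that grid to have error $\delta<\epsilon$, but the method is run with $\delta\approx\epsilon^{3/4}$. We study how far the requirement can be relaxed as $\epsilon\to0$, for pivots that obey the usual rank-revealing bounds. For the kernel $|x-y|^{-s}$, $s>0$, between two facing copies of $[-1,1]^d$ at distance $h$, a grid with $\delta\approx\epsilon^\theta$ gives an error of at most $\epsilon^{1-o(1)}$ if and only if
$$\theta\ \ge\ \theta^*(h)=\frac{\operatorname{arsinh}h}{h}\,\operatorname{AGM}\Big(1,\coth\frac\pi h\Big),$$
where AGM is the arithmetic–geometric mean. The exponent tends to $1/2$ for distant plates and to $1$ for close ones. It equals $0.754\ldots$ for plates one side length apart, where the $3/4$ rule therefore just fails. We also find the smallest size of any tensor grid for these plates, and the worst-case threshold for kernels analytic in a prescribed symmetric, simply connected domain.

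## 1. Introduction

We consider low-rank approximations of a smooth kernel $K(x,y)$ on a pair of boxes, each parametrized by $I^d$ with $I=[-1,1]$. Such blocks arise in the discretization of integral equations. The model case is $K=1/|x-y|$ on two disjoint panels.

The Skeletonized Interpolation of Cambier and Darve [4] samples $K$ on tensor Chebyshev grids $\overline X,\overline Y$. It extracts pivots $\widehat X\subset\overline X$ and $\widehat Y\subset\overline Y$ by strong rank-revealing QR (RRQR) at tolerance $\epsilon$, and returns
$$K(x,y)\approx K(x,\widehat Y)\,K(\widehat X,\widehat Y)^{-1}K(\widehat X,y).\tag{1.1}$$
The error bound in [4] is $\epsilon$ times a polynomial in the grid size. It assumes that the uniform error $\delta$ of polynomial interpolation on $\overline X\times\overline Y$ is below $\epsilon$.

The experiments of [4, §5.1] use the coarser choice $\delta\approx\epsilon^{3/4}$ and still reach the tolerance. The exponent is presented there as a heuristic. Since the grid size determines the cost of selecting pivots, we ask why such a choice works, and what the smallest valid exponent is.

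### 1.1. Notation

| Symbol | Meaning |
|---|---|
| $L$ | $\log(1/\epsilon)$ |
| $n_i$ | Number of nodes in variable $i$; Chebyshev nodes are of the first kind |
| $\Lambda_n$ | $1+\frac2\pi\log n$, a bound on the Lebesgue constant of $n$ Chebyshev nodes |
| $\Lambda_X,\Lambda_Y$ | Products of the $\Lambda_{n_i}$ over the variables of $x$ and of $y$ |
| $\widehat K$ | $K(\widehat X,\widehat Y)$ |
| $a(x),\ b(y)$ | The Lagrange functions $K(x,\widehat Y)\widehat K^{-1}$ and $\widehat K^{-1}K(\widehat X,y)$ |
| $R(x,y)$ | The left side of (1.1) minus the right side |
| $\mathcal E_t$ | The open Bernstein ellipse with foci $\pm1$ and semiaxes $\cosh t$, $\sinh t$ |
| $G$ | The Green function of $I$, equal to $t$ on $\partial\mathcal E_t$ and to $0$ on $I$ |

The norm $\|\cdot\|_\infty$ is the supremum over the whole real box or pair of boxes. Constants $c,C>0$, and the meaning of "small $\epsilon$", depend on the fixed data of each statement. They never depend on the grid or the pivots. Kernels are real and arithmetic is exact.

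### 1.2. Previous work

Choosing pivots among interpolation nodes goes back to Hybrid Cross Approximation [3]. After [4], Xu et al. [20] compared several candidate sets experimentally. Singh, Dutta and Ambikasaran [16] treated Chebyshev nodes displaced onto the data, again through polynomial interpolation. We know of no earlier result that determines the valid exponents $\theta$.

Polynomials are known to waste analyticity outside the largest Bernstein ellipse. Hale and Trefethen [7] recover it by conformal maps, and Webb [18] recovers it for low-rank approximation by Zolotarev rational interpolation. Both move the nodes. The rate called $\gamma$ below is the conformal modulus behind these constructions. Our main question concerns the unmoved Chebyshev nodes, for which the answer is a different rate $\kappa$.

The closest relative of our sampling lemma is a theorem of Adcock and Shadrin [1], a counterpart to the impossibility theorem of [13]. It bounds a polynomial that is at most $1$ on an equispaced grid and at most $1/\epsilon$ on a larger interval. The principle that a discrete set acts like a continuum until an equilibrium density exceeds the node density comes from Rakhmanov [14]. See [2] for rational functions and [12] for potential theory in radial basis interpolation.

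We also borrow three standard ideas: Landau's dimension count [8], the doubling of convergence rates for positive definite kernels [15], and reflection positivity of the Coulomb kernel [5].

### 1.3. Contribution

#### 1.3.1. Overview of the results

Unless stated otherwise, the results concern small $\epsilon$ and pivots satisfying the rank-revealing bounds of Definition 2.1.

1. For kernels analytic in a symmetric, simply connected domain $D$ in each variable, the worst-case threshold is $L/\kappa(D)$ Chebyshev nodes per variable (Theorem 2.7). Consequently, for $|x-y|^{-s}$ on any fixed pair of disjoint boxes, some exponent $\theta<1$ is valid.
2. For $|x-y|^{-s}$ on facing plates, the critical exponent is exactly $\theta^*(h)$, for all $d\ge1$ and $s>0$ (Theorem 3.4). Below it, the error exceeds the tolerance by a power of $1/\epsilon$. Hence no exponent below $1$ is valid for all geometries, even for the Coulomb kernel.
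3. For those plates, we find the asymptotically smallest tensor grid, with arbitrary nodes common to both plates (Theorem 3.4).
4. For the two basic test geometries of [4], with mirror-image grids, $\delta\le\epsilon^{0.71}$ suffices (Section 4).

#### 1.3.2. Distinguishing features of the lower bound

The lower bound for plates concerns one fixed physical kernel, and it holds for every admissible choice of pivots.

A function that is small on the grid and large elsewhere shows only that (1.1) is either inaccurate or has large Lagrange functions. The key step is to show that the second alternative implies the first. We multiply a Lagrange function by a factor vanishing at its own pivot. The product vanishes at all pivots, so its size is controlled by the error of (1.1).

#### 1.3.3. Organization of the paper

Section 2 proves the sampling lemmas and the convergence theorems. Section 3 proves the lower bound for plates, and Section 4 evaluates the thresholds on examples. Auxiliary proofs are in the appendix.

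## 2. Skeletonized Interpolation on coarse grids

### 2.1. The algorithm

We use only the following properties of the pivots.

**Definition 2.1.** Let $p\ge1$. Nonempty sets $\widehat X\subset\overline X$ and $\widehat Y\subset\overline Y$, of equal size at most $p$, form an *$(\epsilon,p)$-skeleton* if $\widehat K$ is invertible and

- (S1) $|R|\le p\epsilon$ on $\overline X\times\overline Y$;
- (S2) $\|a(x)\|_1\le p$ on $\overline X$, and $\|b(y)\|_1\le p$ on $\overline Y$;
- (S3) $\sum_{i,j}|(\widehat K^{-1})_{ji}|\le p/\epsilon$.

With $p$ polynomial in the grid size, these are the properties on which the analysis of [4] rests, after the quadrature weights are absorbed into $p$. Rank-revealing LU factorization provides them for any matrix [10]. Independent choices of rows and columns need not do so in general [11]. In the positive definite cases below, however, the algorithm of [4] provides them whenever its two identical RRQR problems are given the same answer.

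**Lemma 2.2.** Let $\overline X=\overline Y$ and let $K(\overline X,\overline X)$ be positive semidefinite. Let $A=W^{1/2}K(\overline X,\overline X)W^{1/2}$, where $W$ is the identity or the diagonal matrix of Chebyshev weights, and let $\epsilon<\|A\|_2$. Run strong RRQR on $A$ and stop at the first rank whose remainder has norm at most $\epsilon$. The selected nodes, used as both $\widehat X$ and $\widehat Y$, form an $(\epsilon,p)$-skeleton with $p$ polynomial in $|\overline X|$.

The proof is in the appendix.

### 2.2. Sampling results

Call a domain $D\subsetneq\mathbb C$ *admissible* if it is simply connected, is symmetric about $\mathbb R$, and contains $I$. Such a domain has a Riemann map $w$ onto the unit disc that takes $I$ increasingly onto some interval $[-\sqrt k,\sqrt k]$.

Let $\mathbf K,\mathbf K'$ be the complete elliptic integrals of modulus $k$. Schwarz's map of an ellipse onto a disc [9] shows that
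$$w(z)=\sqrt k\,\operatorname{sn}\Big(\frac{2\mathbf K}{\pi}\arcsin\chi(z);k\Big),\qquad \gamma=\frac{\pi\mathbf K'}{4\mathbf K},\tag{2.1}$$
defines a conformal map $\chi:D\to\mathcal E_\gamma$. It is real on the real axis, and $\chi(I)=I$.

Write $\chi(\cos\phi)=\cos\alpha(\phi)$, with $\alpha$ increasing from $[0,\pi]$ onto itself. By Schwarz reflection in the variable $e^{i\phi}$, the function $\alpha$ extends analytically to a neighborhood of $\mathbb R$, with $\alpha'$ even, periodic and positive on $\mathbb R$. Thus, uniformly in $\phi$,
$$G\big(\chi(\cos(\phi+iu))\big)=\alpha'(\phi)\,u+O(u^2)\qquad(u\downarrow0).\tag{2.2}$$

We attach three rates to $D$:
$$\tau(D)=\max\{t:\mathcal E_t\subset D\},\qquad \kappa(D)=\frac{\gamma}{\max\alpha'},\qquad\gamma(D)=\gamma.$$
The first is the rate of polynomial interpolation. The second will be the rate of Skeletonized Interpolation.

**Lemma 2.3.** We have $\tau\le\kappa\le\gamma$. Moreover, $\tau<\kappa$ unless $D$ is a Bernstein ellipse.

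The proof is in the appendix.

Given admissible domains $D_1,\dots,D_d$, call a continuous function $f$ on $I^d$ *slicewise holomorphic* if it extends holomorphically to $D_i$ in variable $i$ whenever the other variables are fixed in $I$. For compact sets $\Gamma_i\subset D_i$, let $\|f\|_\Gamma$ be the supremum of the moduli of all these extensions over the $\Gamma_i$.

**Lemma 2.4 (Enough nodes).** Let $\eta>0$. There are compact sets $\Gamma_i\subset D_i$ such that the following holds for all large $\ell$. If the Chebyshev grid $\overline X$ has $n_i\kappa(D_i)\ge(1+\eta)\ell$ for every $i$, then every slicewise holomorphic $f$ satisfies
$$\|f\|_\infty\le\max\Big\{2\Lambda_X\max_{\overline X}|f|,\ e^{-\ell}\|f\|_\Gamma\Big\}.$$
If the nodes are replaced by their images under the maps $\chi_i^{-1}$, the same holds with $\gamma(D_i)$ in place of $\kappa(D_i)$.

*Proof.* Consider one variable and drop its index. Choose $\gamma'<\gamma$ close to $\gamma$, and put $\Gamma=\chi^{-1}(\overline{\mathcal E_{\gamma'}})$. By (2.2), we can fix $t>0$ so small that $\overline{\mathcal E_t}\subset\Gamma$ and
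$$G(\chi(z))/\gamma'\le(1+\eta/2)\,t/\kappa\qquad(z\in\overline{\mathcal E_t}).$$

Let $M=\max\{\|f\|_\infty,e^{-\ell}\|f\|_\Gamma\}$. On each slice, the maximum principle on $\Gamma\setminus I$ gives
$$|f(z)|\le M\exp\big(\ell\,G(\chi(z))/\gamma'\big).$$
Hence $|f|\le Me^{(1-c)nt}$ on $\mathcal E_t$, where $1-c=(1+\eta/2)/(1+\eta)$.

By Bernstein's theorem [17, Ch. 8], a holomorphic function bounded by $M'$ on $\mathcal E_t$ is within $2M'e^{-(n-1)t}/(e^t-1)$ of a polynomial of degree less than $n$ on $I$. Chebyshev interpolation $J_i$ in variable $i$ therefore satisfies
$$\|f-J_if\|_\infty\le C\Lambda_{n_i}e^{-cn_i}M.$$

Order the variables so that $n_1\le\dots\le n_d$. Telescoping gives
$$\|f-J_1\cdots J_df\|_\infty\le CM\sum_i\Lambda_{n_i}^d e^{-cn_i}\le M/2$$
for large $\ell$. Thus $\|f\|_\infty\le\Lambda_X\max_{\overline X}|f|+M/2$. If $M=\|f\|_\infty$, this gives the first bound in the maximum. Otherwise the second holds by the definition of $M$.

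For the mapped nodes, change variables by the $\chi_i$ and use $\kappa(\mathcal E_\gamma)=\gamma$. ∎

**Lemma 2.5 (Too few nodes).** Let $D$ be admissible and $0<\eta<1$. Let $Z\subset I$ consist either of the $n$ Chebyshev nodes with $n\kappa\le(1-\eta)\ell$, or of any $n$ points with $n\gamma\le(1-\eta)\ell$. For large $\ell$, there is a holomorphic $f$ on $D$, real on the real axis, with
$$\max_I|f|=1,\qquad\max_Z|f|\le e^{-c\ell},\qquad\sup_D|f|\le e^{(1-c)\ell}.$$

*Proof.* We take $f=q\circ\chi$ for a real polynomial $q$ with $\max_I|q|=1$. The Bernstein–Walsh inequality gives $\sup_D|f|\le e^{\gamma\deg q}$. In the second case, let $q$ have degree $n$ and vanish on $\chi(Z)$.

In the first case, fix a closed interval $J\subset(0,\pi)$ of positive length on which $\alpha'\ge(1-\eta/2)\gamma/\kappa$. Since $1-\eta\le(1-\eta/2)^2$, the number of nodes in $\cos J$ is at most
$$\frac{n|J|}\pi+1\le\Big(1-\frac\eta2\Big)\frac{\ell\,|\alpha(J)|}{\pi\gamma}+1.\tag{2.3}$$

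Fix a closed interval $J'$ in the interior of $\alpha(J)$ with $(1-\eta/4)|J'|>(1-\eta/2)|\alpha(J)|$. Put
$$m=\lfloor(1-\eta/4)\ell/\gamma\rfloor,\qquad m'=\lfloor\eta\ell/(16\gamma)\rfloor.$$
Let $t_j$ be the $m$ Chebyshev nodes and $\lambda_j$ their Lagrange polynomials. Consider
$$q(t)=\sum_{t_j\in\cos J'}c_j\,\lambda_j(t)\Big(1-\frac{(t-t_j)^2}{4}\Big)^{m'}.$$

There are at least $m|J'|/\pi-1$ coefficients, which exceeds (2.3) for large $\ell$. Some nonzero real choice therefore makes $q$ vanish on $\chi(Z\cap\cos J)$. Since $q(t_j)=c_j$, this $q$ is nonzero, and after normalization $|c_j|\le1$.

The remaining points of $\chi(Z)$ lie outside $\cos\alpha(J)$, hence at a distance at least some fixed $\rho>0$ from $\cos J'$. At those points,
$$|q|\le\Lambda_m(1-\rho^2/4)^{m'}\le e^{-c\ell}.$$
Finally, $\gamma\deg q\le(1-\eta/8)\ell$. ∎

To translate node counts into values of $\delta$, we use a classical fact whose proof is recalled in the appendix.

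**Lemma 2.6.** Let $s>0$ and $z_0\in\mathbb C\setminus I$. The best uniform approximation of $|x-z_0|^{-s}$ on $I$ by polynomials of degree less than $n$ has error $e^{-nG(z_0)+o(n)}$.

### 2.3. Convergence for analytic kernels

**Theorem 2.7.** Let $D_1,\dots,D_{2d}$ be admissible, let $0<\eta<1$, and let $\epsilon$ be small. Use Chebyshev grids.

(a) Suppose that $K$ is slicewise holomorphic in these domains, with $\|K\|_\Gamma<\infty$ for all compact $\Gamma_i\subset D_i$. If $n_i\kappa(D_i)\ge(1+\eta)L$ for all $i$, then every $(\epsilon,p)$-skeleton satisfies
$$\|R\|_\infty\le C\Lambda_X\Lambda_Y\,p\,\epsilon.$$

(b) If $n_1\kappa(D_1)\le(1-\eta)L$, there is a kernel $K=1+g(x_1)y_1$, with $g$ holomorphic and $|g|\le1$ on $D_1$, for which every single pivot is an $(\epsilon,5)$-skeleton and $\|R\|_\infty\ge\epsilon^{1-c}/2$. The function $g$ depends on $\epsilon$ and $n_1$.

*Proof.* (a) We apply Lemma 2.4 three times with $\ell=L$.

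First, fix $y\in\overline Y$. The function $R(\cdot,y)=K(\cdot,y)-K(\cdot,\widehat Y)b(y)$ has $\Gamma$-norm at most $Cp$ and is at most $p\epsilon$ on $\overline X$. Hence $|R|\le C\Lambda_Xp\epsilon$ on $I^d\times\overline Y$.

Second, let $\sigma$ be a vector of signs. The function $a(\cdot)\sigma$ has $\Gamma$-norm at most $Cp/\epsilon$ by (S3), and is at most $p$ on $\overline X$. Hence $\|a(x)\|_1\le C\Lambda_Xp$ for all $x\in I^d$.

Third, fix $x\in I^d$. By the second step, $R(x,\cdot)=K(x,\cdot)-a(x)K(\widehat X,\cdot)$ has $\Gamma$-norm at most $C\Lambda_Xp$. The first step bounds it on $\overline Y$, and the claim follows.

(b) Take $g=\epsilon^{1-c}f$, with $f$ and $c$ from Lemma 2.5 for $\ell=L$. Then $|g|\le\epsilon$ at the nodes, while $\max_I|g|=\epsilon^{1-c}$. For a pivot $(\hat x,\hat y)$,
$$R(x,y)=\frac{(g(x_1)-g(\hat x_1))(y_1-\hat y_1)}{1+g(\hat x_1)\hat y_1}.$$
This gives (S1) and the lower bound. Properties (S2) and (S3) hold because $|K-1|\le\epsilon$ on the grid. ∎

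**Corollary 2.8.** Let $K=|x-y|^{-s}$, $s>0$, on two disjoint closed boxes in a Euclidean space. There is $\theta<1$ such that the bound of Theorem 2.7(a) holds whenever $\epsilon$ is small and $\delta\le\epsilon^\theta$.

*Proof.* As a function of one parameter $z\in I$, the kernel is a constant times $|z-z_0|^{-s}$. As the other parameters vary, $z_0$ and $\bar z_0$ fill a compact set $\Sigma$ disjoint from $I$. By convexity of the boxes, $\Sigma\cap\mathbb R$ is an interval or is empty.

Let $t=\min_\Sigma G$. At least one of the points $\pm\cosh t$ lies outside $\Sigma$. Adding a small disc around that point to $\mathcal E_t$ gives an admissible domain $D$ that avoids $\Sigma$ and is not an ellipse. Lemma 2.3 gives $\kappa(D)>t$.

By Lemma 2.6, $\delta\le\epsilon^\theta$ forces $n\ge(\theta-o(1))L/t$. Any $\theta<1$ that exceeds $t/\kappa(D)$ for each of the $2d$ variables therefore works. ∎

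### 2.4. Convergence for positive definite kernels

Suppose now that $K$ is symmetric and positive semidefinite on $I^d\times I^d$. Let $H$ be its real reproducing kernel Hilbert space, and write $k_x=K(x,\cdot)$. We do not assume $\widehat X=\widehat Y$.

The following projection and its adjoint act on $H$:
$$\Pi f=\sum_if(\hat x_i)a_i,\qquad\Pi^*f=\sum_jf(\hat y_j)b_j.$$
Put $Q=\mathrm{Id}-\Pi$. Then $Qk_y=k_y-\sum_jb_j(y)k_{\hat y_j}=R(\cdot,y)$. Since $Q^2=Q$, we obtain
$$R(x,y)=\langle Q^*k_x,Qk_y\rangle,\qquad\|Qk_y\|_H^2=R(y,y)-\sum_jb_j(y)R(\hat y_j,y).\tag{2.4}$$

**Theorem 2.9.** Suppose that every $f\in H$ is slicewise holomorphic in admissible domains $D_1,\dots,D_d$, with $\|f\|_\Gamma\le C_\Gamma\|f\|_H$ for all compact $\Gamma_i\subset D_i$. Let $\eta>0$, and let $\overline X=\overline Y$ be a Chebyshev grid with
$$2n_i\kappa(D_i)\ge(1+\eta)L\quad\text{for all }i.$$
For small $\epsilon$, every $(\epsilon,p)$-skeleton satisfies $\|R\|_\infty\le C\Lambda_X^2p^3\epsilon$. Property (S3) is not needed. For the mapped nodes of Lemma 2.4, the same holds with $\gamma$ in place of $\kappa$.

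*Proof.* Both sets of pivots lie on the common grid. Hence (S2) gives
$$\|\Pi\|^2\le\operatorname{tr}(\Pi^*\Pi)=\sum_{i,j}a_i(\hat y_j)\,b_j(\hat x_i)\le p^3.$$
By (2.4), (S1) and (S2), we have $\|Qk_y\|_H^2\le2p^2\epsilon$ on the grid.

Let $\|f\|_H=1$. The function $Q^*f(y)=\langle f,Qk_y\rangle$ has $H$-norm at most $2p^{3/2}$ and is at most $p\sqrt{2\epsilon}$ on the grid. Lemma 2.4 with $\ell=L/2$ bounds it by $C\Lambda_Xp^{3/2}\sqrt\epsilon$ on $I^d$.

Taking the supremum over $f$ gives that bound for $\|Qk_y\|_H$. Exchanging the two sets of pivots gives it for $\|Q^*k_x\|_H$. The first identity in (2.4) completes the proof. ∎

## 3. Lower bounds for facing plates

### 3.1. The problem

Fix $d\ge1$ and $s,h>0$. Between the plates $I^d\times\{0\}$ and $I^d\times\{h\}$, the kernel $|x-y|^{-s}$ becomes
$$K(x,y)=(|x-y|^2+h^2)^{-s/2},\qquad x,y\in I^d.\tag{3.1}$$
This is the inverse multiquadric, which is positive definite [19]. The relevant domain is the strip $S_h=\{|\operatorname{Im}z|<h/2\}$. The next two lemmas are proved in the appendix.

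**Lemma 3.1 (Rates of the strip).** With modulus $k=\tanh^2(\pi/2h)$, the rates $\kappa_h=\kappa(S_h)$ and $\gamma_h=\gamma(S_h)$ satisfy
$$2\kappa_h=\frac{h}{\operatorname{AGM}(1,\coth(\pi/h))},\qquad2\gamma_h=\frac{\pi\mathbf K'}{2\mathbf K}.$$

**Lemma 3.2 (The space $H$).** For the kernel (3.1), the following hold.

(a) The hypothesis on $H$ in Theorem 2.9 is satisfied with $D_i=S_h$.

(b) Fix $h'>h$. If $f$ is holomorphic and bounded on $S_{h'}$ and real on $\mathbb R$, then $\|f(x_1)e^{-|x|^2}\|_H\le C\sup_{S_{h'}}|f|$.

(c) Multiplication by $(x_1-t)e^{-|x|^2}$ is bounded on $H$, uniformly for $t\in I$.

(d) For small $\epsilon$ and all $u\in H$, we have $\|\partial_iu\|_\infty\le CL^2\max\{\|u\|_\infty,\epsilon^2\|u\|_H\}$.

### 3.2. Error analysis

**Theorem 3.3 (Lower bound).** Let $K$ be given by (3.1) and let $0<\eta<1$. Let $\overline X=\overline Y\subset I^d$ be a tensor grid whose first factor consists either of

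- the $n$ Chebyshev nodes, with $2n\kappa_h\le(1-\eta)L$, or
- any $n$ points, with $2n\gamma_h\le(1-\eta)L$.

For small $\epsilon$, every $(\epsilon,p)$-skeleton with $p\le1/\epsilon$ satisfies
$$\|R\|_\infty\ge p^{-4}\epsilon^{1-c}.$$

*Proof.* Write $E=\|R\|_\infty$, and let $N=\max_{y\in I^d}\|b(y)\|_1\ge1$. By (2.4), $\|Qk_y\|_H^2\le2NE$. Thus, for all $u\in H$ and $y\in I^d$,
$$\Big|u(y)-\sum_ju(\hat y_j)b_j(y)\Big|\le\|u\|_H\sqrt{2NE}.\tag{3.2}$$

*Step 1: large Lagrange functions force a large error.* Choose $j$ to maximize $\|b_j\|_\infty$. This maximum is at least $\max\{1,N/p\}$. Since $b_j=\sum_i(\widehat K^{-1})_{ji}k_{\hat x_i}$, properties (S2) and (S3) give
$$\|b_j\|_H^2=\sum_i(\widehat K^{-1})_{ji}\,b_j(\hat x_i)\le p^2/\epsilon.$$
In particular, $\epsilon^2\|b_j\|_H\le1$. Lemma 3.2(d) then gives $\|\partial_1b_j\|_\infty\le CL^2\|b_j\|_\infty$.

It follows that $|b_j|\ge N/(2p)$ on a segment of length $c/L^2$ in the first coordinate direction. Let $t$ be the first coordinate of $\hat y_j$. Some point $y$ of that segment has $|y_1-t|\ge c/(2L^2)$.

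The function
$$u(x)=(x_1-t)e^{-|x|^2}b_j(x)$$
vanishes on all of $\widehat Y$. Its $H$-norm is at most $Cp/\sqrt\epsilon$ by Lemma 3.2(c). Applying (3.2) at $y$ yields
$$\frac{N}{pL^2}\le Cp\sqrt{NE/\epsilon},\qquad\text{and therefore}\qquad N\le Cp^4L^4\,\frac E\epsilon.\tag{3.3}$$

*Step 2: a function that the grid misses.* By Lemma 3.1, $\kappa_h$ and $\gamma_h$ are continuous in $h$. We can therefore fix $h'>h$ such that the hypothesis on $n$ holds for $h'$, with $\eta/2$ in place of $\eta$.

Take $f$ from Lemma 2.5 for $D=S_{h'}$ and $\ell=L/2$, and put $v(x)=f(x_1)e^{-|x|^2}$. By Lemma 3.2(b), there is $c_1>0$ such that
$$\|v\|_\infty\ge e^{-1},\qquad\max_{\overline Y}|v|\le\epsilon^{c_1},\qquad\|v\|_H\le C\epsilon^{c_1-1/2}.$$
Apply (3.2) to $v$, and then use (3.3):
$$e^{-1}\le\epsilon^{c_1}N+C\epsilon^{c_1}\sqrt{NE/\epsilon}\le C\epsilon^{c_1}p^4L^4\,\frac E\epsilon.$$
For small $\epsilon$, this proves the theorem with $c=c_1/2$. ∎

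### 3.3. The critical exponent

Let $\delta_n$ be the uniform error of polynomial interpolation of (3.1) with $n$ Chebyshev nodes in every variable. We can now prove the main result.

**Theorem 3.4.** Let $K$ be given by (3.1). For each small $\epsilon$, take any $(\epsilon,p)$-skeleton with $p\le L^{O(1)}$ on the grid specified below, for example the one from Lemma 2.2.

(a) Fix $\theta>0$, and use the Chebyshev grid with the least $n$ such that $\delta_n\le\epsilon^\theta$. Put
$$\theta^*=\theta^*(h)=\frac{\operatorname{arsinh}h}{h}\operatorname{AGM}\Big(1,\coth\frac\pi h\Big).$$
Then
$$\begin{aligned}
\|R\|_\infty&\le\epsilon L^{O(1)}&&\text{if }\theta>\theta^*,\\
\|R\|_\infty&\le\epsilon^{1-o(1)}&&\text{if }\theta=\theta^*,\\
\epsilon^{1-c}\le\|R\|_\infty&\le\epsilon^{\theta/\theta^*-o(1)}&&\text{if }\theta<\theta^*.
\end{aligned}$$

(b) Fix $0<\eta<1$. The mapped grid with $\lceil(1+\eta)L/(2\gamma_h)\rceil$ nodes per variable gives $\|R\|_\infty\le\epsilon L^{O(1)}$. Every tensor grid $\overline X=\overline Y\subset I^d$ with at most $(1-\eta)L/(2\gamma_h)$ nodes in some variable gives $\|R\|_\infty\ge\epsilon^{1-c}$.

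*Proof.* In each variable, $K$ is holomorphic for $|\operatorname{Im}z|<h$, and this strip contains $\mathcal E_{\operatorname{arsinh}h}$. Bernstein's theorem gives $\delta_n\le e^{-n\operatorname{arsinh}h+o(n)}$.

On the line $y=0$, $x_2=\dots=x_d=0$, the kernel is $|x_1-ih|^{-s}$. Lemma 2.6 gives the reverse inequality. In part (a) we therefore have
$$n=(\theta+o(1))\frac{L}{\operatorname{arsinh}h},\qquad2n\kappa_h=\Big(\frac{\theta}{\theta^*}+o(1)\Big)L.$$

Theorem 2.9 handles $\theta>\theta^*$. Theorem 3.3 gives the lower bound for $\theta<\theta^*$, since powers of $L$ can be absorbed by decreasing $c$.

For the upper bounds when $\theta\le\theta^*$, apply Theorem 2.9 at the larger tolerance $\epsilon'=\exp(-2n\kappa_h/(1+\eta))$. Properties (S1) and (S2) remain valid, and $\eta>0$ is arbitrary.

Part (b) follows from the statements involving $\gamma$ in the same two theorems, after permuting the variables. ∎

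The lower bounds of Theorem 3.4 also hold in $L^2(I^d\times I^d)$. Indeed, $R(\cdot,y)$ and $R(x,\cdot)$ have $H$-norm at most $Cp^{3/2}$. Lemma 3.2(d) then gives $\|\nabla R\|_\infty\le CL^2\|R\|_\infty$, so the two norms differ by at most a power of $\log(1/\epsilon)$.

### 3.4. Tightening the tolerance

One might keep a coarse grid and run RRQR to a smaller tolerance. For close plates this gains almost nothing, even if every node becomes a pivot.

**Proposition 3.5.** Let $K$ be given by (3.1), and let $\widehat X=\widehat Y$ be any nonempty subset of the Chebyshev grid with $n$ nodes per variable. As $n\to\infty$,
$$\|R\|_\infty\ge\delta_n^{\,\mu(h)+o(1)},\qquad\mu(h)=\frac{2}{\pi\operatorname{arsinh}h}\int_0^\pi\log\coth\frac{\pi|\cos\phi|}{2h}\,d\phi.$$
Moreover, $\mu(h)\to1$ as $h\to0$.

*Proof.* Here $R(\hat y_j,\cdot)=0$, so (2.4) gives $\|Qk_y\|_H^2\le\|R\|_\infty$. Any $v\in H$ that vanishes on the grid thus satisfies $\|v\|_\infty^2\le\|v\|_H^2\|R\|_\infty$.

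Fix $h'>h$, let $t_j$ be the nodes, and take
$$v(x)=f(x_1)e^{-|x|^2},\qquad f(z)=\prod_{j=1}^n\tanh\frac{\pi(z-t_j)}{2h'}.$$
We have $|f|\le1$ on $S_{h'}$, so $\|v\|_H\le C$.

At the Chebyshev extremum $z_n=\cos(\pi\lfloor n/2\rfloor/n)$, which tends to $0$,
$$\frac1n\sum_j\log|z_n-t_j|=\frac{1-n}{n}\log2\ \longrightarrow\ \frac1\pi\int_0^\pi\log|\cos\phi|\,d\phi.$$
The function $\log(\tanh(\pi u/2h')/u)$ is continuous on $\mathbb R$, so its Riemann sums also converge. Hence
$$\frac1n\log|f(z_n)|\longrightarrow-\frac1\pi\int_0^\pi\log\coth\frac{\pi|\cos\phi|}{2h'}\,d\phi.$$
Letting $h'\downarrow h$ proves the bound.

Finally, $\int_0^\infty\log\coth u\,du=\pi^2/8$. The integral defining $\mu(h)$ is therefore asymptotic to $\pi h/2$ as $h\to0$. ∎

## 4. Examples

The numbers in this section are evaluations of the formulas above.

### 4.1. Facing plates

| Gap divided by side length | $\to0$ | $1/4$ | $1/2$ | $1$ | $2$ | $5$ | $\to\infty$ |
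|---|---|---|---|---|---|---|---|
| $\theta^*$ | $1$ | $0.962$ | $0.883$ | $0.754$ | $0.654$ | $0.592$ | $1/2$ |

The last limit follows from $\operatorname{AGM}(1,x)\sim\pi x/(2\log4x)$ as $x\to\infty$.

For a gap of one side length, $h=2$. Bounding the AGM below by the geometric mean gives
$$\theta^*(2)\ge\tfrac12\operatorname{arsinh}(2)\sqrt{\coth(\pi/2)}>0.753.$$
Thus the $3/4$ rule fails asymptotically in this standard configuration. The margin is small, and we do not claim that the failure is visible in double precision.

At this separation, the hypothesis $\delta<\epsilon$ asks for $1.595$ nodes per variable for each decimal digit of accuracy. The exact requirement is $1.203$ for Chebyshev nodes and $1.056$ for the best tensor grid.

### 4.2. The test geometries of Cambier and Darve

Both geometries of [4, §5.1] consist of a box and its mirror image. Choose coordinates $(x',x_\perp)\in\mathbb R^2\times\mathbb R$ in which the mirror is $x_\perp=0$, and let $y^*$ be the reflection of $y$. For $x_\perp,y_\perp>0$,
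$$\frac1{|x-y^*|}=\int_{\mathbb R^2}\varphi_x(\xi)\overline{\varphi_y(\xi)}\,d\xi,\qquad\varphi_x(\xi)=\frac{e^{i\xi\cdot x'-|\xi|x_\perp}}{\sqrt{2\pi|\xi|}}.$$
With mirror-image parametrizations, the kernel is therefore positive semidefinite.

The map $x\mapsto\varphi_x\in L^2(\mathbb R^2)$ is holomorphic on $\{|\operatorname{Im}x'|<\operatorname{Re}x_\perp\}$. Theorem 2.9 thus applies with any admissible $D_i$ contained in all slices of this region in direction $i$. We rescale each side to $I$ and describe those slices.

- For the squares $[0,1]^2$ and $[2,3]^2$, they contain the wedge $|\operatorname{Im}z|<3-\operatorname{Re}z$.
- For the perpendicular plates $\{-1\}\times[0,1]\times[0,\frac32]$ and $[0,\frac32]\times[0,1]\times\{-1\}$, they contain the wedge $|\operatorname{Im}z|<\frac73+\operatorname{Re}z$ along the long side. Along the short side they contain the strip $S_{2\sqrt2}$.

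A wedge $|\operatorname{Im}z|<A\pm\operatorname{Re}z$ contains $\mathcal E_t$ with $\cosh2t=A$, and we take this ellipse as $D_i$. The table also lists a singularity $z_0$ of one slice of the kernel itself, for use in Lemma 2.6.

| Direction | $2\kappa(D_i)$ | $z_0$ | $G(z_0)$ | $G(z_0)/2\kappa(D_i)$ |
|---|---|---|---|---|
| Squares, either side | $\operatorname{arcosh}9=2.887$ | $3+2i$ | $1.969$ | $0.682$ |
| Plates, long side | $\operatorname{arcosh}\frac{49}9=2.379$ | $(-7+4i)/3$ | $1.665$ | $0.700$ |
| Plates, short side | $2\kappa_{2\sqrt2}=2.529$ | $2\sqrt2\,i$ | $1.763$ | $0.697$ |

The condition $\delta\le\epsilon^\theta$ forces $n_i\ge(\theta-o(1))L/G(z_0)$. For mirror-image grids and small $\epsilon$, the bound of Theorem 2.9 therefore holds on both geometries whenever $\delta\le\epsilon^{0.71}$. In particular, the exponent $3/4$ is valid there.

These exponents are sufficient conditions only. Also, $\delta$ is the uniform interpolation error, whereas the experiments of [4] estimate it using the midpoints of the boxes. We have not analyzed that estimate for these two geometries.

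## 5. Conclusion

Skeletonized Interpolation can reach its tolerance on a grid that is too coarse for polynomial interpolation. For the class of kernels analytic in an admissible domain $D$, the Chebyshev grid supports the rate $\kappa(D)$ and no better. For $|x-y|^{-s}$ on facing plates, the hypothesis $\delta<\epsilon$ can be relaxed exactly as far as the exponent $\theta^*(h)$. Since $\theta^*(h)\to1$ as the plates approach each other, the exponent $1$ in the original hypothesis is the best one that holds for every geometry.

The exact exponent for a fixed pair of nonparallel panels remains open. So does the exact power of $\epsilon$ attained below the threshold.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 2.2.** Let $P$ be the matrix that selects the $r$ chosen columns. Strong RRQR [6] gives $A=APZ+F$ with
$$\|Z\|\le q,\qquad\sigma_{\min}(AP)\ge\sigma_r(A)/q,\qquad\|F\|\le q\,\sigma_{r+1}(A),$$
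where $q\ge1$ is polynomial in $|\overline X|$. The stopping rule gives $\|F\|\le\epsilon$. Its failure at rank $r-1$ gives $\sigma_r(A)\ge\epsilon/q$.

Put $U=\mathrm{Id}-PZ$, so that $F=AU$. Then $\|A^{1/2}U\|^2=\|U^\top F\|\le2q\epsilon$. Let $v$ be a unit eigenvector of $\widehat A=P^\top AP$, with eigenvalue $\lambda$. Since $APv=\lambda Z^\top v+U^\top APv$,
$$\epsilon/q^2\le q\lambda+\sqrt{2q\epsilon\lambda}.$$
Hence $\|\widehat A^{-1}\|\le8q^5/\epsilon$.

It follows that $\widehat A^{-1}P^\top A=Z+\widehat A^{-1}P^\top F$ has norm at most $9q^5$. The residual
$$A-AP\widehat A^{-1}P^\top A=(\mathrm{Id}-AP\widehat A^{-1}P^\top)F$$
then has norm at most $10q^5\epsilon$. The weights lie between $|\overline X|^{-2}$ and $\pi^d$, so removing them and changing norms costs only polynomial factors. ∎

**Proof of Lemma 2.3.** The mean of $\alpha'$ is $1$, so $\kappa\le\gamma$. If $D$ is a Bernstein ellipse, $\chi$ is the identity and the three rates coincide. Otherwise, consider
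$$V(\phi,u)=\frac u\tau-\frac{G(\chi(\cos(\phi+iu)))}{\gamma},\qquad0<u<\tau.$$
This function is harmonic and periodic in $\phi$. It vanishes at $u=0$ and has nonnegative lower limit at $u=\tau$.

Since $D$ is connected and differs from $\mathcal E_\tau$, it contains a point of $\partial\mathcal E_\tau$. There the limit of $V$ is positive, so $V>0$ throughout. Hopf's lemma and (2.2) give $1/\tau>\alpha'(\phi)/\gamma$ for every $\phi$. ∎

**Proof of Lemma 2.6.** Bernstein's theorem gives the upper bound. For the lower bound, write $z_0=(\zeta+\zeta^{-1})/2$ with $\zeta=e^{-t+i\vartheta}$ and $t=G(z_0)$. Then $|\cos\phi-z_0|^{-s}$ is a constant multiple of $F(e^{i\phi})F(e^{-i\phi})$, where
$$F(w)=\big((1-\zeta w)(1-\bar\zeta w)\big)^{-s/2}.$$

If $z_0\notin\mathbb R$, Darboux's method shows that the $j$th Chebyshev coefficient is
$$j^{s/2-1}e^{-jt}\big(A\cos(j\vartheta+\vartheta_0)+o(1)\big),\qquad A\ne0,\quad\vartheta\notin\pi\mathbb Z.$$
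If $z_0\in\mathbb R$, its modulus is asymptotic to a positive multiple of $j^{s-1}e^{-jt}$.

In either case, one of the coefficients with index $n$ or $n+1$ has modulus $e^{-nt+o(n)}$. That modulus is at most twice the error of any polynomial of degree less than $n$. ∎

**Proof of Lemma 3.1.** Put $\beta=\pi/(2h)$. The Riemann map of $S_h$ is $w=\tanh\beta z$, so $k=\tanh^2\beta$. Equation (2.1) gives $\gamma_h$, and also
$$\arcsin\chi(x)=\frac\pi{2\mathbf K}\int_0^{\tanh\beta x}\frac{dw}{\sqrt{(k-w^2)(1-kw^2)}}.$$
Differentiating, with $x=\cos\phi$, gives
$$\frac{\alpha'(\phi)}{\gamma_h}=\frac2{\mathbf K'}\cdot\frac{2\beta\cosh^2\!\beta\,\sqrt{1-x^2}}{\sqrt{\sinh(2\beta(1-x))\,\sinh(2\beta(1+x))}}.$$

The function $\log(\sinh u/u)$ is convex, so the maximum is at $x=0$. Hence $1/\kappa_h=2\beta\coth\beta/\mathbf K'$. Gauss's formula $\mathbf K'=\pi/(2\operatorname{AGM}(1,k))$, followed by one step of the AGM iteration, gives
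$$2\kappa_h=\frac h{\operatorname{AGM}(\coth\beta,\tanh\beta)}=\frac h{\operatorname{AGM}(\coth2\beta,1)}.\qquad∎$$

**Proof of Lemma 3.2.** Writing (3.1) as a positive mixture of Gaussians gives $K(x,y)=\int_{\mathbb R^d} e^{i\xi\cdot(x-y)}m(\xi)\,d\xi$, where $m$ is positive, integrable and radially decreasing. Explicitly, $m$ is a constant times $|\xi|^{(s-d)/2}$ times the modified Bessel function of the second kind of order $(d-s)/2$, evaluated at $h|\xi|$ [19]. Thus
$$m(\xi)\asymp|\xi|^\nu e^{-h|\xi|}\quad(|\xi|\ge1),\qquad\nu=(s-d-1)/2.$$

The space $H$ consists of the restrictions to $I^d$ of the real functions $u(x)=\int e^{i\xi\cdot x}\tilde u(\xi)\,d\xi$ with $\int|\tilde u|^2/m<\infty$. The squared norm is the least value of this integral over all such extensions.

Put $\omega(\xi)=(1+|\xi|)^{-\nu/2}e^{h|\xi|/2}$. Then $m^{-1/2}\le C\omega$ everywhere, and $\omega\le Cm^{-1/2}$ for $|\xi|\ge1$. Also, $\omega(\xi+\zeta)\le\omega(\xi)e^{C|\zeta|}$.

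(a) By Cauchy–Schwarz,
$$|u(z)|^2\le\|u\|_H^2\int e^{2|\operatorname{Im}z||\xi|}m(\xi)\,d\xi.$$
The integral converges locally uniformly for $|\operatorname{Im}z|<h/2$.

(b) Fix $h''\in(h,h')$. Shifting the contour in $x_1$ bounds the Fourier transform of $f(x_1)e^{-|x|^2}$ by
$$C\sup_{S_{h'}}|f|\cdot e^{-h''|\xi_1|/2-(\xi_2^2+\dots+\xi_d^2)/4}.$$
The product of this bound with $\omega$ is square integrable.

(c) Take the extension of least norm. Split $\tilde u=u_0+u_1$ into its parts on $|\xi|\le1$ and $|\xi|>1$. Then $\|\omega u_1\|_2\le C\|u\|_H$. By Cauchy–Schwarz and the integrability of $m$, also $\|\omega u_0\|_1\le C\|u\|_H$.

Let $g=(x_1-t)e^{-|x|^2}$. The function $\psi(\zeta)=e^{C|\zeta|}|\tilde g(\zeta)|$ has bounded $1$-norm and $2$-norm, uniformly for $t\in I$. Young's inequality gives
$$\|gu\|_H\le C\|\omega(\tilde g*\tilde u)\|_2\le C\big(\|\psi\|_2\|\omega u_0\|_1+\|\psi\|_1\|\omega u_1\|_2\big)\le C\|u\|_H.$$

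(d) Let $M$ be the maximum in the statement, and fix $t_0>0$ with $\overline{\mathcal E_{t_0}}\subset S_h$. By (a), each slice of $u$ is bounded by $C\epsilon^{-2}M$ on $\mathcal E_{t_0}$. The maximum principle gives $|u|\le M(C\epsilon^{-2})^{G/t_0}$ there, so $|u|\le CM$ on $\mathcal E_{1/L}$. This ellipse contains the disc of radius $1/(2L^2)$ around every point of $I$. Cauchy's estimate completes the proof. ∎
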